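# From Loops to Whole Neurons: A Worst-Case Barrier for Fluctuation Corrections in Shallow Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-scale adaptive theory of Rubin et al. (2025a) predicts the posterior mean of a network of width $N$, trained on $P$ samples, from a saddle point and its fluctuation (loop) corrections. We determine what finitely many corrections can achieve without assumptions on the data. We consider single hidden-layer networks with Gaussian priors and noise, in every scaling from standard to mean-field, and measure the relative error on the training inputs. For activations bounded by one, the saddle point alone has error at most $\sqrt\alpha$, where $\alpha$ is $P/N$ times a fixed ratio of variances. Our main result is that, for erf and tanh, no finite number of loops improves this rate. For every sufficiently small rational load $P/N$, we construct data, made of repeated inputs of small norm, on which each loop correction vanishes in the proportional limit while the error stays above $c\sqrt\alpha$. The constant $c$ depends on neither the loop order nor the scaling. The bound also holds for every real solution of the self-consistent one-loop equation. For linear networks at small load, in contrast, $L$ loops give error $O((P/N)^{L+1})$ on all data.

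## 1 Introduction

Trained networks adapt their hidden representations to the task, an effect that is absent from the Gaussian process limit (Neal, 1996). Statistical physics describes this adaptation by an order parameter, which is fixed by a saddle-point equation. Where the saddle point is not accurate enough, one expands in the fluctuations around it.

Rubin et al. (2025a) develop this program with the $P$ training discrepancies as the order parameter. They use the saddle point, or tree level, in mean-field scaling, and add a one-loop term to reach standard scaling. Their framework makes no assumption on the data, applies to non-linear activations, and offers higher loop orders as a route to further accuracy. Its predictions match their experiments even when $P$ is comparable to $N$.

In that regime, however, a single neuron can change the output by a finite amount, and it is unclear what controls the expansion. How much accuracy can be gained by adding loops?

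We answer this question for the mean output on the training inputs, in the worst case over data sets. We grant the theory the exact network prior, so that the loop expansion is its only approximation. Our contributions hold in every scaling from standard to mean-field:

- For bounded activations, the tree level has relative error $O(\sqrt{P/N})$, at every finite width and for all data (Theorem 1).
- For linear networks at small load, each loop gains a factor $P/N$ in the error bound (Theorem 2).
- For erf and tanh networks in the proportional limit at small load, the worst-case error of every fixed loop order is at least of order $\sqrt{P/N}$ (Theorem 3). On our examples, which use repeated inputs of small norm, all corrections tend to zero. The series thus appears to have converged, but its value is wrong.

## 2 Related works

Kernel rescaling theories (Li & Sompolinsky, 2021; Pacelli et al., 2023) use a scalar order parameter. For linear networks they are supported by exact representations of the posterior (Hanin & Zlokapa, 2023; Bassetti et al., 2025). Theorem 2 uses this known reduction to a scalar.

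Adaptive theories (Naveh & Ringel, 2021; Seroussi et al., 2023; Lauditi et al., 2025) have rigorous counterparts in large deviation principles for fixed data (Andreis et al., 2026; Papagiannouli et al., 2026). Vaintrob & Hänni (2026) show that polynomial and infinite width give the same learnable targets in mean-field scaling. These works do not bound the error of loop corrections when $P$ grows with $N$.

Finite-width errors for mean-field Langevin dynamics are bounded by Chen et al. (2022), Nitanda (2024) and Nitanda et al. (2025). From this line of work we borrow the comparison of a Gibbs measure with a tilted product measure, combined with a sampling estimate of Maurey's type (see Barron, 1993). In standard scaling, sampled outputs need not concentrate. We therefore integrate out the readouts first and then control the resulting determinant.

Specialization of neurons is described by Rubin et al. (2024; 2025b) and van Meegen & Sompolinsky (2025). Closest to our mechanism is the work of Baglioni et al. (2026). Using sampling, an approximate closure and replicas, they find that finitely many neurons condense at large load in standard scaling, and that kernel rescaling then fails. Condensation itself is thus not our discovery. What we add is a proof that it can defeat every loop order at arbitrarily small load, together with the sharp size of the effect.

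Our construction prescribes the labels through a dual certificate, as in convex neural networks and sparse deconvolution (Bach, 2017; Duval & Peyré, 2015). One step adapts the argument of Friedgut et al. (2002).

## 3 Network and loop expansion

We consider the network
$$f(x)=\sum_{i=1}^N w_i\,\phi(V_i\cdot x),\qquad V_i\sim\mathcal N(0,g_v\mathbb I/D),\qquad w_i\sim\mathcal N(0,g_w/N^\gamma),$$
with inputs $x_1,\dots,x_P\in\mathbb R^D$, labels $y\in\mathbb R^P$, and Gaussian noise of variance $\kappa=\kappa_0N^{1-\gamma}$. The exponent $\gamma\in[1,2]$ runs from standard to mean-field scaling. We write $f\in\mathbb R^P$ for the training outputs and $\langle\cdot\rangle$ for posterior averages.

On $\mathbb R^P$ we use the inner product $(z,z')=z^{\mathsf T}z'/P$ and its norm $\|\cdot\|$. Gradients and outer products refer to this inner product. The ordinary Euclidean norm is $|\cdot|$. Define
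$$\alpha=\frac{g_wP}{\kappa_0N},\qquad \lambda=\frac{\alpha^2N^\gamma}{g_w}.$$
Write $w_i=\alpha b_i$, so that $b_i\sim\mathcal N(0,1/\lambda)$. Let $\varphi_i\in\mathbb R^P$ collect the activations of neuron $i$, and put $\psi_i=b_i\varphi_i$. Then $f=\alpha\sum_i\psi_i$, and the likelihood is proportional to $\exp(-\lambda\|y-f\|^2/2\alpha)$.

In terms of the discrepancy $\Delta=i\kappa\tilde f$, where $\tilde f$ is their conjugate field, the action of Rubin et al. (2025a) is
$$\mathcal S(\Delta)=\frac\lambda\alpha\Big[\tfrac12(\Delta,\Delta)-(y,\Delta)\Big]+N\ln\mathbb E\,e^{\lambda(\Delta,\psi)},\tag{1}$$
with $\mathbb E$ the prior average over one neuron. The mean of $\Delta$ under the weight $e^{\mathcal S}$ on $i\mathbb R^P$ equals $y-\langle f\rangle$. For real arguments $\mathcal S$ is strictly convex. Its minimizer $\Delta_0$ is the tree-level solution.

To count loops, replace $\mathcal S$ by $r\mathcal S$ with $r\in\mathbb N$. This is the action of a network with parameters $(rN,\alpha/r,\lambda)$. On the contour $\Delta_0+i\mathbb R^P$ we have $|e^{\mathcal S}|\le\exp(\mathcal S(\Delta_0)-\lambda\|\mathrm{Im}\,\Delta\|^2/2\alpha)$. Laplace's method therefore gives the mean discrepancy an asymptotic series $\sum_{\ell\ge0}\Delta_\ell r^{-\ell}$ as $r\to\infty$.

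For $\ell\ge1$, the coefficient $\Delta_\ell$ is a universal finite linear combination of Feynman diagrams. Their vertices are the derivatives $\mathcal S^{(k)}(\Delta_0)$ with $k\ge3$. Each line, including the single external one, carries $\mathcal S^{(2)}(\Delta_0)^{-1}$. The **$L$-loop predictor** is
$$f^{[L]}=y-(\Delta_0+\dots+\Delta_L).$$

At one loop, Rubin et al. solve the equation of state self-consistently, rather than order by order. The prediction is then $y-\Delta$, where
$$\nabla\Big[\mathcal S-\frac\varsigma2\ln\det\mathcal S^{(2)}\Big](\Delta)=0.\tag{2}$$
We allow $\varsigma=\pm1$, so that our result does not depend on the sign given to the determinant. The choice $\varsigma=0$ is the tree level.

## 4 Error bounds across scaling regimes

### 4.1 Saddle point for bounded activations

**Theorem 1.** *If $|\phi|\le1$, then for all $N$, $P$, $\gamma$ and all data,*
$$\|\langle f\rangle-f^{[0]}\|\le\sqrt\alpha\,\|y\|.$$

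The proof is in App. A. For the mean output, a small load thus suffices to justify the saddle point, even in standard scaling.

### 4.2 Loop corrections for linear networks

**Theorem 2.** *Let $\phi(h)=h$. There are an absolute constant $c_*>0$ and constants $C_L$, depending only on $L$, such that for $P\le c_*N$, all $\gamma$ and all data,*
$$\|\langle f\rangle-f^{[L]}\|\le C_L\,(P/N)^{L+1}\|y\|.$$

The proof is in App. B. For linear networks, the main example of Rubin et al., the expansion works as intended.

## 5 No finite loop order improves the rate in sigmoidal networks

Theorem 2 might suggest that the square root in Theorem 1 is an artifact of the proof, or at least that loops remove it. Neither is true.

**Theorem 3.** *Let $\phi=\mathrm{erf}$ or $\phi=\tanh$. There are constants $c,C,\alpha_0>0$, depending only on $\phi$, with the following property. Fix $g_v,g_w,\kappa_0>0$, $\gamma\in[1,2]$, and a rational ratio $P/N$ with $\alpha\le\alpha_0$. Then there is a sequence of data sets, with $P,N\to\infty$ at this ratio, with labels in $[-C,C]$ and $\|y\|\ge c$, such that:*

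*(a) For every fixed $\ell\ge1$, $\ \|\Delta_\ell\|=O(N^{-\gamma/2})$.*

*(b) For every fixed $L\ge0$,*
$$\liminf_{N\to\infty}\ \|\langle f\rangle-f^{[L]}\|\ \ge\ c\sqrt\alpha .$$

*(c) The bound in (b) also holds with $f^{[L]}$ replaced by $y-\Delta$, for any sequence of real solutions $\Delta$ of the one-loop equation (2).*

By Theorem 1, the worst-case error of the tree level is therefore of order exactly $\sqrt\alpha$. No fixed loop order lowers it by more than a constant factor that depends only on $\phi$. The proof is in App. C, and we describe its mechanism here.

**Many competing features.** We design the task so that a neuron can specialize to one of $M\asymp1/\alpha$ features. The features share a common component, and each has a private component orthogonal to the others. One specialized neuron contributes an amount of order $\alpha$ to the output.

**Fractional occupation.** The labels are chosen so that the saddle point assigns $2-\varepsilon$ neurons to each of half of the features, and $\varepsilon$ neurons to each of the rest. Each sampled network has integer occupations. Rounding upward is so costly that most of the weakly occupied features stay empty. The rounding errors therefore survive the posterior average. They add in quadrature to $\alpha\sqrt M\asymp\sqrt\alpha$.

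**Vanishing corrections.** The saddle-point occupations depend exponentially on $\lambda\Delta$. A bounded correction to them is thus absorbed by a vanishing shift of $\Delta$. We prove that all normalized vertices stay bounded, so every diagram vanishes with its external line.

## 6 Discussion

For the worst-case mean output of erf and tanh networks at small load, the accuracy of the loop expansion is set by the load, whatever the scaling exponent. In particular, mean-field scaling does not make the saddle point exact on all data in the proportional limit. Nor does a small one-loop term certify that a prediction is accurate. These conclusions do not conflict with the fixed-$P$ large deviation argument of Rubin et al. (2025a), or with their experiments.

Our examples are designed for the purpose. They have finitely many distinct inputs, with prior pre-activation variance of order $1/\lambda$. Equivalently, one can take inputs with entries of order one and pad them with zeros to dimension $D\asymp\lambda$. In standard scaling this means $D\asymp P\asymp N$. We do not claim that typical data attain the bound.

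**Outlook** It remains open whether the barrier persists for normalized, well-conditioned inputs. Theorem 3 also leaves room for resummations of infinitely many diagrams, and for theories that sum over integer occupations, such as that of Baglioni et al. (2026).

## A Tree-level error: proof of Theorem 1

Put $A=\mathbb I+\alpha\sum_i\varphi_i\otimes\varphi_i$. Given the activations, the mean discrepancy is $A^{-1}y$. Their posterior has density proportional to $\det A^{-1/2}\exp(-\lambda(y,A^{-1}y)/2\alpha)$ with respect to the prior.

Let $h=(\Delta_0,\varphi)$, and let $\mu$ be the prior law of $\varphi$ tilted by $e^{\lambda h^2/2}$. Stationarity of (1) reads $y-\Delta_0=\alpha N\,\mathbb E_\mu[h\varphi]$. Hence
$$\alpha N\,\mathbb E_\mu h^2=(\Delta_0,y-\Delta_0)\le\|y\|^2/4.\tag{3}$$
Define
$$X=A\Delta_0-y=\alpha\sum_i\big(h_i\varphi_i-\mathbb E_\mu[h\varphi]\big),\qquad \mathcal R=(X,A^{-1}X).$$
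Then $\|A^{-1}y-\Delta_0\|^2\le\mathcal R$, and $(y,A^{-1}y)=\mathcal R-\alpha\sum_ih_i^2+\text{const}$. The posterior is thus the probability measure $\pi\propto\det A^{-1/2}\mu^{\otimes N}$ reweighted by $e^{-\lambda\mathcal R/2\alpha}$. Reweighting by a decreasing function of $\mathcal R$ cannot raise the mean of $\mathcal R$, so
$$\|\langle f\rangle-f^{[0]}\|^2\le\langle\mathcal R\rangle\le\mathbb E_\pi\mathcal R.$$

Let $\omega_i$ be the density, with respect to $\mu$, of $\varphi_i$ given $\varphi_1,\dots,\varphi_{i-1}$ under $\pi$. By the matrix determinant lemma, adding one neuron multiplies $\det A$ by a factor in $[1,1+\alpha]$. Therefore $(1+\alpha)^{-1/2}\le\omega_i\le(1+\alpha)^{1/2}$, which gives $(\omega_i-1)^2/\omega_i\le\alpha^2/4$. Split $X=X_1+X_2$ with
$$X_1=\alpha\sum_i\Big(\frac{h_i\varphi_i}{\omega_i}-\mathbb E_\mu[h\varphi]\Big),\qquad X_2=\alpha\sum_ih_i\Big(1-\frac1{\omega_i}\Big)\varphi_i.$$

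The terms of $X_1$ are martingale differences under $\pi$. Since $\|\varphi_i\|\le1$, equation (3) gives $\mathbb E_\pi\|X_1\|^2\le\alpha\sqrt{1+\alpha}\,\|y\|^2/4$. By Cauchy–Schwarz, $(X_2,A^{-1}X_2)\le\alpha\sum_ih_i^2(1-1/\omega_i)^2$, and the mean of this sum is at most $\alpha^2\|y\|^2/16$. For $\alpha\le1$ we obtain
$$(\mathbb E_\pi\mathcal R)^{1/2}\le\big(2^{-3/4}+\tfrac14\big)\sqrt\alpha\,\|y\|\le\sqrt\alpha\,\|y\|.$$

For $\alpha>1$, note that $A^{-1}y$ and $\Delta_0=(\mathbb I+\alpha N\mathbb E_\mu[\varphi\otimes\varphi])^{-1}y$ are images of $y$ under operators between $0$ and $\mathbb I$. Their distance is at most $\|y\|$. ∎

## B Linear activation: proof of Theorem 2

In the network with action $r\mathcal S$, condition on $q=e^t=\lambda\sum_ib_i^2/(rN)$. The outputs are then Gaussian. With $K=\alpha N\,\mathbb E[\varphi\otimes\varphi]$, the conditional mean discrepancy is $a(t)=(\mathbb I+qK)^{-1}y$. The posterior density of $t$ is proportional to $\exp(-rNI(t)/2-Pd(t)/2)$, where
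$$I(t)=q-t+\frac{\lambda}{\alpha N}(y,a(t)),\qquad d(t)=\frac1P\ln\det(\mathbb I+qK).$$
We have $0\le d'\le1$. For each order $j\ge1$, $|d^{(j)}|\le C_j$ and $\|a^{(j)}\|\le C_j\|y\|$, with absolute constants $C_j$.

Now $I'(t)=q(1-h(q))$, where
$$h(q)=\frac1q+\frac\lambda{\alpha N}\big(y,K(\mathbb I+qK)^{-2}y\big).$$
This function decreases from $\infty$ to $0$. Let $q_0=e^{t_0}$ solve $h(q_0)=1$. Then $J=I''(t_0)=q_0^2|h'(q_0)|\ge1$, and $|I'(t)|\ge|q/q_0-1|$ for all $t$.

The function $-h'$ is a positive combination of $q^{-2}$ and functions $(1+kq)^{-3}$ with $k\ge0$. On the window $|t-t_0|\le1$ it follows that $|h'(q)|\asymp|h'(q_0)|$ and $q^j|h^{(j+1)}(q)|\le C_j|h'(q_0)|$. Thus each derivative of $I/J$ is bounded there by an absolute constant, and $|I'(t)|/J\ge c|t-t_0|$.

Write the density as $\exp(-(I/J+\tau d)/\epsilon)$, with $\epsilon=2/(rNJ)$ and $\tau=P/(rNJ)\le c_*$. For small $c_*$, the phase $I/J+\tau d$ has a unique critical point in the window, which is a uniformly non-degenerate minimum. The two lower bounds on $|I'|$ show that the mass outside the window is $O(e^{-c/\epsilon})$. Laplace's method therefore gives, uniformly in the data,
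$$\langle a\rangle=\sum_{k\le L}\epsilon^k\Phi_k(\tau)+O_L(\epsilon^{L+1}\|y\|).$$
The $\Phi_k$ do not depend on $r$, and their derivatives satisfy $\|\Phi_k^{(j)}\|\le C_{k,j}\|y\|$.

Expand each $\Phi_k$ in $\tau$ to order $L-k$ and use $\epsilon\le2\tau$. For every $r\ge1$, the mean $\langle a\rangle$ is then within $C_L(P/rN)^{L+1}\|y\|$ of a fixed polynomial of degree at most $L$ in $1/r$. By uniqueness of asymptotic series, this polynomial is $\sum_{\ell\le L}\Delta_\ell r^{-\ell}$. Setting $r=1$ proves the theorem. ∎

## C Sigmoidal activation: proof of Theorem 3

Constants $c,C>0$ depend only on $\phi$ and may change from line to line. We choose small $\varepsilon,\delta\in(0,1/2)$, and then $\alpha_0\le\delta/2$, all depending only on $\phi$. Put
$$m=\lfloor\delta/2\alpha\rfloor,\qquad M=2m,\qquad\text{so that}\qquad\delta/2\le\alpha M\le\delta.$$
The symbols $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ and may depend on all fixed parameters, including $\alpha$ and $M$. Since $\gamma\ge1$, we have $N=O(\lambda)$.

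### C.1 A potential with five wells

**Lemma 1.** *There are $R>3$, real numbers $c_1,\dots,c_4$, and $\rho,p,q>0$ with the following properties. The function*
$$F(z_0,z_1)=c_1\phi(z_0)+c_2\phi(2z_0)+c_3\phi(Rz_0)+\frac{c_4}2\big[\phi(z_0+z_1)+\phi(z_0-z_1)\big]$$
*satisfies $\nabla F(0)=0$. The potential $U_1(b,z)=\frac12(b^2+|z|^2)-bF(z)$ vanishes on the five points $\mathcal Z_1=\{0,\pm(\rho,p,\pm q)\}$, and $U_1\ge c\,\mathrm{dist}(\cdot,\mathcal Z_1)^2$.*

*Proof.* Functions of this form are odd in $z_0$ and even in $z_1$, so we work in the positive quadrant. Start with
$$F_0(z)=2\phi(z_0)-\phi(z_0+z_1)-\phi(z_0-z_1).$$
It is positive in the open quadrant, because $\phi'$ is even and strictly decreasing on $(0,\infty)$. The ratio $F_0/|z|$ tends to zero at the axes, at the origin and at infinity. The set $\mathcal C$ where it is at least half its maximum is therefore a compact subset of the open quadrant. If $F_0$ is perturbed by at most a small multiple of $|z|$, all maximizers of the absolute ratio lie in the interior of $\mathcal C$, and the ratio is positive there.

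The function $\phi(t)/(t\phi'(t))$ is strictly increasing for $t>0$. Indeed, it equals $\int_0^1e^{t^2(1-s^2)}ds$ for erf and $\sinh(2t)/2t$ for tanh. Hence $\phi(2t)/\phi(t)$ has negative derivative. It follows that $\Xi(z)=(\phi(z_0),\phi(2z_0))/|z|$ is a smooth coordinate system on the open quadrant: it determines first $z_0$ and then $|z|$.

Consider $F_0/|z|+\beta\cdot\Xi$ for $\beta\in\mathbb R^2$. By Sard's theorem, for almost every $\beta$ all its critical points are non-degenerate. Its maximum over $\mathcal C$ is convex in $\beta$, and each maximizer $z$ supplies the subgradient $\Xi(z)$. Convex functions are differentiable almost everywhere, so for almost every $\beta$ the maximizer is unique. Fix a small $\beta$ with both properties.

To cancel the gradient at the origin, subtract $(\beta_1+2\beta_2)\phi(Rz_0)/R$ from $F_0+\beta_1\phi(z_0)+\beta_2\phi(2z_0)$. This term is bounded by $C|\beta||z|$, and it tends to zero in $C^2(\mathcal C)$ as $R\to\infty$. For large $R$ the ratio thus still has a unique, non-degenerate maximizer $(p,q)$. Normalize the maximum to one to obtain $F$, and put $\rho=|(p,q)|$. Then
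$$2U_1=(b-F)^2+(|z|^2-F^2)$$
is non-negative, vanishes exactly on $\mathcal Z_1$, has positive definite Hessian there, and grows quadratically at infinity. The lower bound follows by compactness. ∎

### C.2 Inputs and labels

Let $\xi\in\mathbb R^{1+M}$ be drawn from five equally likely groups. The first three are the single points $(1,0)$, $(2,0)$ and $(R,0)$. The fourth is $(1,s)$ with $s$ uniform on $\{\pm1\}^M$. The fifth is $(3,s)$ with $s$ uniform on $\{-1,0,1\}^M$.

For $P$ divisible by $5\cdot6^M$, the training set can realize this law exactly. Take $D=M+1$ and $x=\sqrt{D/(g_v\lambda)}\,\xi$. After rescaling its readin weights, a neuron is described by
$$\theta=(b,v)\sim\mathcal N(0,\mathbb I/\lambda),\qquad v=(v_0,v')\in\mathbb R^{1+M},\qquad\psi(\theta)=b\,\phi(v\cdot\xi).$$
Functions of $\xi$ form a subspace $\mathcal H\subset\mathbb R^P$ whose dimension and inner product do not depend on $N$.

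Let $u\in\mathcal H$ equal $5c_k$ on group $k\le4$ and $0$ on group 5. It is orthogonal to linear functions of $\xi$, because $\nabla F(0)=0$. Define
$$U(\theta)=\tfrac12|\theta|^2-(u,\psi(\theta))=\mathbb E_{s\in\{\pm1\}^M}\,U_1(b,v_0,v'\cdot s).\tag{4}$$
Let $\theta_{j\pm}=(\rho,p,\pm qe_j)$, where $e_j$ is the $j$-th unit vector. We call the four points $\pm\theta_{j\pm}$ the wells of feature $j$. Let $\mathcal Z$ consist of these $4M$ points and the origin.

**Lemma 2.** *$U$ vanishes on $\mathcal Z$, and $U\ge c\,\mathrm{dist}(\cdot,\mathcal Z)^2$.*

*Proof.* The first claim follows from (4). Let $k\in\{0,\pm1\}$ minimize $|(b,v_0)-k(\rho,p)|$, and put $h=v'\cdot s$. Any other value of $k$ gives a distance of at least $|(\rho,p)|/2$. Lemma 1 therefore yields
$$U(\theta)\ge c\Big[|(b,v_0)-k(\rho,p)|^2+\mathbb E(|h|-|k|q)^2\Big].$$
For $k=0$ this is the claim, since $\mathbb Eh^2=|v'|^2$.

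For $k\ne0$, put $\sigma=|v'|$ and $\eta^2=\mathbb E(|h|-q)^2$. Then $|\sigma-q|\le\eta$, and Cauchy–Schwarz gives $\mathbb E|h^2-\sigma^2|\le4\eta\sigma$. Bonami's lemma (O'Donnell, 2014, §9.1) states that $\mathbb EQ^4\le81(\mathbb EQ^2)^2$ for a polynomial $Q$ of degree two in independent uniform signs. By Hölder's inequality, $\mathbb EQ^2\le81(\mathbb E|Q|)^2$. If $v'_j$ is the coordinate of largest modulus, then
$$2\sigma^2(\sigma^2-v_j'^2)\le2\Big(\sigma^4-\sum_lv_l'^4\Big)=\mathbb E(h^2-\sigma^2)^2\le C\eta^2\sigma^2.$$
Hence $v'$ is within $C\eta$ of $\pm\sigma e_j$, and so of $\pm qe_j$. ∎

Let $\Psi_j=\frac12[\psi(\theta_{j+})+\psi(\theta_{j-})]$. The labels are
$$y=u+\bar f,\qquad\bar f=\alpha\sum_{j=1}^M\bar n_j\Psi_j,\qquad\bar n_j=\begin{cases}2-\varepsilon,&j\le m,\\ \varepsilon,&j>m.\end{cases}$$
They are bounded by $C$, because $\alpha M\le1$. Since $(u,\Psi_j)=\rho^2>0$, we also have $\|y\|\ge\|u\|\ge c$.

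Direct evaluation gives $\Psi_j=\Psi+\zeta_j$, where $\Psi$ is constant on each group and independent of $j$, and
$$\zeta_j=-\frac\rho2F_0(3p,q)\Big(s_j^2-\frac23\Big)\mathbf 1_{\text{group }5}.$$
The $\zeta_j$ are mutually orthogonal, with a common nonzero norm that depends only on $\phi$. They are also orthogonal to $\Psi$, to $u$ and to linear functions. Define $T:\mathcal H\to\mathbb R^M$ by $(Tz)_j=(\zeta_j,z)/\|\zeta_j\|^2$. This map reads off occupations:
$$|Tz|\le C\|z\|,\qquad T\psi(\pm\theta_{j\pm})=e_j,\qquad T\bar f=\alpha\bar n.$$

Khintchine's inequality gives $\mathbb E|v\cdot\xi|^6\le C|v|^6$. The first three derivatives of $\psi$ therefore have operator norms at most $C(1+|\theta|)$, and
$$\|\psi(\theta)\|\le C|\theta|^2,\qquad\|\psi(\theta)-\psi(\theta')\|\le C(1+|\theta'|)\,|\theta-\theta'|.\tag{5}$$
Using $|\phi(h)-\phi'(0)h|\le C|h|^3$ and orthogonality to linear functions, we also get
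$$|T\psi(\theta)|+|(u,\psi(\theta))|\le C|\theta|^4.\tag{6}$$

### C.3 The exact posterior mean

**Lemma 3.** *If $\varepsilon$ and $\delta$ are small enough, then for all large $N$,*
$$c\,\varepsilon\sqrt{\delta\alpha}\le\|\langle f\rangle-\bar f\|\le C\sqrt\alpha.$$

*Proof.* Substituting $y=u+\bar f$ shows that the posterior density is proportional to $e^{-\lambda H}$, with
$$H=\frac{\|f-\bar f\|^2}{2\alpha}+\sum_iU(\theta_i).$$
Call a neuron *idle* if $|\theta_i|\le\lambda^{-1/3}$, and *active* otherwise. By (6), the idle neurons together contribute $O(N\lambda^{-4/3})=o(1)$ to $Tf$ and to $(u,f)$. Let $H'$ be $H$ with the terms $U(\theta_i)$ of idle neurons removed. We normalize Lebesgue measure so that $\int e^{-\lambda|\theta|^2/2}=1$.

*Step 1: a configuration of low energy.* One neuron at each $\theta_{j\pm}$ with $j\le m$ produces an output $f^*$ with
$$f^*-\bar f=\alpha\varepsilon\Big(\sum_{j\le m}\zeta_j-\sum_{j>m}\zeta_j\Big),\qquad H^*:=\frac{\|f^*-\bar f\|^2}{2\alpha}\le C\varepsilon^2\alpha M.$$
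Restrict $M$ neurons to balls of radius $\lambda^{-1/3}$ around these points. These balls have measure at least one for large $N$. Under the prior, with probability tending to one, the other neurons are all idle and their total output is $o(1)$; its second moment is $O(N/\lambda^2)$. Hence
$$\int e^{-\lambda H}\ge e^{-\lambda(H^*+o(1))}.$$

*Step 2: concentration.* For fixed $\tau\in(0,1/2)$, completing the square gives
$$\frac{\|f-\bar f\|^2}{4\alpha}\ge\tau\sum_i(u,\psi_i)-O(\tau).$$
By (4), $(u,\psi)=\frac12|\theta|^2-U$. Since $U\ge0$, it follows that
$$H-\tfrac12H'\ge\sum_{\text{idle}}\tfrac12|\theta_i|^2+\sum_{\text{active}}\tfrac\tau2|\theta_i|^2-O(\tau)-o(1).$$
The resulting integral factorizes over neurons, and each factor is at most $1+O_\tau(e^{-\tau\lambda^{1/3}/4})$. Letting $N\to\infty$ and then $\tau\to0$, we obtain
$$\langle e^{\lambda H'/2}\rangle\le e^{\lambda(H^*+o(1))}.$$
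By Jensen's inequality, $\langle\|f-\bar f\|^2\rangle\le4\alpha H^*+o(1)$, which proves the upper bound. By Markov's inequality, the event $H'>3H^*$ has vanishing probability. By Cauchy–Schwarz, it contributes $o(1)$ to $\langle f\rangle$.

*Step 3: counting neurons.* Suppose that $H'\le3H^*$. Assign each neuron to its nearest point of $\mathcal Z$, at distance $d_i$. Let $n_j$ be the number of neurons assigned to feature $j$. By Lemma 2,
$$\|f-\bar f\|\le C\alpha\varepsilon\sqrt M,\qquad\sum_{\text{active}}d_i^2\le C\varepsilon^2\delta.$$
Moreover,
$$c\sum_jn_j\le\sum_{\text{active}}\tfrac12|\theta_i|^2\le\frac{(u,f)}\alpha+H'+o(1)\le CM.$$

By (5), a neuron assigned to feature $j$ has $|T\psi_i-e_j|\le Cd_i$, and one assigned to the origin has $|T\psi_i|\le Cd_i^2$. Summing over active neurons with Cauchy–Schwarz gives
$$|Tf/\alpha-n|\le C\varepsilon\sqrt{\delta M}.$$
Since $|Tf/\alpha-\bar n|\le C\varepsilon\sqrt M$, we conclude that $|n-\bar n|^2\le C\varepsilon^2M$.

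Each $n_j$ is a non-negative integer, so $n_j\le4(n_j-\varepsilon)^2$. For small $\varepsilon$ and $\delta$, therefore,
$$\frac1\alpha\sum_{j>m}(Tf)_j\le C\varepsilon^2M+C\varepsilon\sqrt\delta\,M\le\frac{\varepsilon m}2.$$
For $\bar f$ the same sum equals $\varepsilon m$. Averaging over the posterior yields
$$C\sqrt m\,\|\langle f\rangle-\bar f\|\ge\alpha\varepsilon m/2-o(1).$$
As $\alpha m\ge\delta/4$, this is the lower bound. ∎

### C.4 Tree-level and one-loop solutions

For real $\Delta$, put $U_\Delta=\frac12|\theta|^2-(\Delta,\psi)$. From now on, $\mathbb E$ refers to the single-neuron law $\mu\propto e^{-\lambda U_\Delta}$. For $a\in\mathcal Z$, let $B_a$ be its Voronoi cell and let $\nu_a=N\mu(B_a)$.

**Lemma 4.** *There is $r_0>0$, depending only on $\phi$, such that the following holds when $\|\Delta-u\|\le r_0$. Each cell contains a point $\theta_a$ with $|\theta_a-a|\le C\|\Delta-u\|$, with $\theta_0=0$, and with*
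$$c|\theta-\theta_a|^2\le U_\Delta(\theta)-U_\Delta(\theta_a)\le C|\theta-\theta_a|^2\quad\text{on }B_a.$$

*Proof.* The points of $\mathcal Z$ are separated by a constant. By Lemma 2 and the derivative bounds, $c\,\mathbb I\preceq\nabla^2U\preceq C\,\mathbb I$ on a ball of constant radius around $a$, inside $B_a$. On this ball, the perturbation $U-U_\Delta=(\Delta-u,\psi)$ has gradient and Hessian bounded by $C\|\Delta-u\|$. For small $r_0$, this gives the minimizer $\theta_a$ and both bounds on the ball. The origin remains critical because $\nabla\psi(0)=0$.

On the rest of $B_a$, we have $U\asymp|\theta-a|^2$ by Lemma 2 and (5). There the perturbation differs from its value at $a$ by at most $Cr_0|\theta-a|$, which is negligible for small $r_0$. ∎

Comparison with Gaussian integrals in dimension $M+2$ now gives, for large $N$,
$$\mathbb E\big[e^{c\lambda|\theta-\theta_a|^2}\,\big|\,B_a\big]\le e^{CM},\qquad\frac{\nu_a}{\nu_0}=e^{-\lambda U_\Delta(\theta_a)+O(1)}.\tag{7}$$

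Define the propagator and the normalized fluctuation by
$$\mathcal G=(\mathcal S^{(2)})^{-1}=\Big(\frac\lambda\alpha\mathbb I+N\lambda^2\,\mathrm{Cov}_\mu\psi\Big)^{-1},\qquad Y=\lambda\mathcal G^{1/2}(\psi-\mathbb E\psi).$$
Then $N\,\mathbb E[Y\otimes Y]\preceq\mathbb I$ and $\lambda^2\mathcal G\preceq\alpha\lambda\,\mathbb I$. Put $Y_a=\mathbb E[Y\mid B_a]$. These two inequalities, together with (5) and (7), give
$$\nu_a\|Y_a\|^2\le1,\qquad\mathbb E\big[\|Y-Y_a\|^k\,\big|\,B_a\big]=\begin{cases}O(1),&a\ne0,\\O(\lambda^{-k/2}),&a=0.\end{cases}\tag{8}$$
For $k=2$, Jensen's inequality in (7) bounds the conditional moment by $C\alpha M\le C\delta$. Consequently,
$$t_a:=N\,\mathbb E\big[\|Y\|^2\mathbf 1_{B_a}\big]\le1+C\delta\nu_a,\qquad\sum_at_a\le\dim\mathcal H=O(1).\tag{9}$$

**Lemma 5.** *Let $\delta$ and $r_0$ be small enough, and let $\varsigma\in\{0,\pm1\}$. Every sequence of real solutions of (2) with $\|\Delta-u\|\le r_0$ satisfies $\|\Delta-u\|\to0$.*

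*Proof.* Put $z=\Delta-u$. Differentiation gives $\nabla\ln\det\mathcal S^{(2)}=\lambda N\,\mathbb E[\|Y\|^2(\psi-\mathbb E\psi)]$, so (2) reads
$$\frac{\bar f-z}\alpha=N\,\mathbb E\psi-\frac\varsigma2N\,\mathbb E\big[\|Y\|^2(\psi-\mathbb E\psi)\big].$$
In particular $z\in\mathcal H$. Split the expectations into cells. On $B_a$ with $a\neq0$, the difference $\psi-\psi(\theta_a)$ is $O(\lambda^{-1/2})$ in every conditional $L^k$ norm. On $B_0$, $\psi$ itself is $O(\lambda^{-1})$. With (8) and (9) we obtain
$$\frac{\bar f-z}\alpha=\sum_{a\ne0}\tilde\nu_a\,\psi(\theta_a)+\psi_{\rm bulk}+o\Big(1+\sum_{a\ne0}\nu_a\Big),\tag{10}$$
where $\tilde\nu_a=\nu_a-\varsigma t_a/2$ and $\psi_{\rm bulk}=N\,\mathbb E[\psi\mathbf 1_{B_0}]=O(1)$. For small $\delta$, (9) gives $\tilde\nu_a\ge(\nu_a-1)/2$.

By (6), $(u,\psi_{\rm bulk})$ and $T\psi_{\rm bulk}$ are $o(1)$. On a small ball around the origin, the integral of $(\Delta,\psi)\,e^{\lambda(\Delta,\psi)-\lambda|\theta|^2/2}$ is non-negative, as one sees by pairing $b$ with $-b$. The rest of $B_0$ contributes an exponentially small amount. Hence $(z,\psi_{\rm bulk})\ge-o(1)$.

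For small $r_0$ we have $(u,\psi(\theta_a))\ge\rho^2/2$ when $a\ne0$. Pairing (10) with $u$ thus shows that $\sum_{a\ne0}\nu_a=O(1)$, so $\nu_0\sim N$. Pass to any subsequence along which $z$, all $\theta_a$, and all $\tilde\nu_a$ with $a\neq0$ converge. We use the same symbols for the limits.

By (7), $U_\Delta(\theta_a)\ge0$ in the limit, and hence $U_\Delta\ge0$ everywhere. Therefore $(z,\psi(\theta_{j\pm}))=-U_\Delta(\theta_{j\pm})\le0$, which gives $(z,\bar f)\le0$. For each $a\ne0$ there are two cases:

- If $U_\Delta(\theta_a)>0$, then $\nu_a$ and $t_a=O(\lambda\nu_a)$ are exponentially small, so $\tilde\nu_a=0$ in the limit.
- If $U_\Delta(\theta_a)=0$, then $(z,\psi(\theta_a))=U(\theta_a)\in[0,C\|z\|^2]$, and $\tilde\nu_a\ge-1/2$.

Pairing (10) with $z$ now yields $\|z\|^2\le C\alpha M\|z\|^2\le C\delta\|z\|^2$. For small $\delta$, this forces $z=0$. ∎

### C.5 Higher orders and conclusion

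Theorem 1 and Lemma 3 give $\|\Delta_0-u\|=\|f^{[0]}-\bar f\|\le C\sqrt\alpha$. For small $\alpha_0$ this is at most $r_0$, so Lemma 5 with $\varsigma=0$ shows that
$$\|f^{[0]}-\bar f\|\to0.\tag{11}$$

*Part (a).* Take $\Delta=\Delta_0$ and apply $T$ to (10). The total occupation of the four wells of feature $j$ tends to $\bar n_j$. The action is invariant under $s_j\to-s_j$, and so is its unique minimizer $\Delta_0$. Also $\psi(-\theta)=\psi(\theta)$. The four wells thus have equal mass, and $\nu_a\to\bar n_j/4>0$.

By (8), $Y_a=O(1)$ for $a\ne0$, and $Y_0=O(N^{-1/2})$. Summing over cells gives, for every fixed $k\ge2$,
$$N\,\mathbb E\|Y\|^k=O(1)+O(N^{1-k/2})=O(1).$$

In each diagram, split every propagator into two factors $\mathcal G^{1/2}$. For $k\ge3$, the vertex $\mathcal S^{(k)}$ with one such factor on each leg is $N$ times the $k$-th cumulant of $Y$. By Hölder's inequality, it is $O(N\,\mathbb E\|Y\|^k)=O(1)$. All contractions take place in the space $\mathcal H$ of fixed dimension. One factor $\mathcal G^{1/2}$ remains on the external line, so
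$$\|\Delta_\ell\|=O(\lambda^{-1/2})=O(N^{-\gamma/2}).$$

*Part (b).* By (11) and part (a), $\|f^{[L]}-\bar f\|\to0$ for every fixed $L$. The claim follows from Lemma 3, since $\varepsilon$ and $\delta$ depend only on $\phi$.

*Part (c).* Along solutions with $\|\Delta-u\|\le r_0$, Lemma 5 gives $y-\Delta\to\bar f$, and Lemma 3 applies again. For solutions with $\|\Delta-u\|>r_0$, the upper bound in Lemma 3 gives
$$\|\langle f\rangle-(y-\Delta)\|\ge r_0-C\sqrt\alpha\ge c\sqrt\alpha,$$
provided $\alpha_0$ is small enough. ∎
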